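# Learning Structures of Random Bayesian Networks from Groupwise Independencies

Claude

*Autonomous unpublished manuscript*

## Abstract

When the variables of a Bayesian network come in known groups, it may be possible to test conditional independence only between whole groups. Such tests are thought to say little about causation. We determine what they reveal about an Erdős–Rényi DAG with $n$ variables, arc probability $p$, and groups of bounded size. If $1/n\ll p\le n^{-1/2-\varepsilon}$, then for every grouping a polynomial-time algorithm recovers almost all arcs between *individual variables*, with their directions, from groupwise tests alone. The variables are recovered up to renaming within groups. The exponent is optimal: for a random grouping and $p\ge n^{-1/2+\varepsilon}$, the groupwise independencies are determined by a vanishing fraction of the arcs. We also find the asymptotic probability of groupwise faithfulness under a random grouping, for every $p$. It tends to zero throughout the range in which recovery succeeds.

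## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG). Constraint-based methods learn it by testing conditional independencies between variables. In many applications, however, the natural units are groups of variables, such as the genes of a pathway or the coordinates of one view of an object. If each group is observed only through an unknown invertible transformation, then independencies between whole groups remain testable, while those between the original variables do not.

Parviainen and Kaski [10] studied what can be learned from groupwise independencies and reached two cautionary conclusions. First, a DAG on the groups expresses these independencies exactly only under an extra assumption, groupwise faithfulness. No formula for its prevalence was available, and their simulations on random DAGs with random groupings suggested that it is restrictive. Second, they argued from worst-case constructions that causal conclusions about groups generally require tests on individual variables as well.

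We examine both conclusions in their random model. The first holds in a strong form: outside a nearly empty regime, a typical network is groupwise faithful only if it has no groupwise independencies at all (Section 3.1). The second is reversed for typical networks. Over a wide range of densities, groupwise tests reveal almost all direct causal relations between groups, and even almost all of the underlying variable DAG (Section 4). This range ends at $p=n^{-1/2+o(1)}$ (Section 3.2).

The table summarizes the results for a random grouping into groups of size $s\ge2$, with $p^*=(\log n)^{1/2}\,n^{-(s-1)/(2s)}$.

| Arc probability | Groupwise faithful | What groupwise tests reveal |
|---|---|---|
| $p\ll n^{-3/2}$ | yes | no directions, as all arcs are isolated |
| $n^{-3/2}\ll p=O(1/n)$ | no | a constant fraction of the directions stays hidden |
| $1/n\ll p\le n^{-1/2-\varepsilon}$ | no | **almost all arcs, with directions** |
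| $n^{-1/2+\varepsilon}\le p\ll p^*$ | no | almost no arcs |
| $p\gg p^*$ | yes | nothing, as there are no independencies |

Recovery and unfaithfulness have the same source. Groupwise faithfulness fails when two groups interact with different variables of a third group. Such a failure is observable, and it lets the learner tell those variables apart.

### 1.1. Related Work

Wahl, Ninad, and Runge [14] give further ways in which groupwise faithfulness fails, as well as sufficient conditions based on connectivity inside groups. Anand et al. [1] study causal effects in cluster DAGs, where the graph induced on the groups is acyclic.

The closest learning method is that of Anand et al. [2]. Under the same acyclicity assumption, it learns a partially directed graph on the groups and labels triples of groups as marginally, conditionally, or never connecting. Our test in Section 4.2 uses information of this kind. We do not assume acyclicity between groups, and we recover the variable DAG itself. We know of no earlier guarantee of this type from groupwise independencies.

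Other methods use the form of the distribution. Entner and Hoyer [4] order groups in linear non-Gaussian models, and Morioka and Hyvärinen [8] identify latent variables from grouped observations under assumptions on their density. We use only the answers to independence queries.

Meek [7] and Uhler et al. [12] measure how restrictive faithfulness and strong faithfulness are in the parameter space of a fixed DAG. The failures considered here are structural, so we measure them over graphs.

Two ingredients of our algorithm have precedents. Recovering the generating cliques of a random intersection graph was studied by Behrisch and Taraz [3] and Nikoletseas et al. [9], and Section 4.1 adapts their approach. Assigning equations to variables by a matching, which acyclicity makes unique, is a step of the LiNGAM method [11]. Our matching is not unique, because some groups cannot be split. Sections 4.3 and 4.4 control the resulting errors. For arbitrary graphs, even recognizing a moral graph is NP-complete [13].

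## 2. Preliminaries

### 2.1. Bayesian Networks

Let $G$ be a DAG on a set $N$ of variables, and let $|G|$ be its number of arcs. We write $\mathrm{Ch}(X)$ for the children of members of $X$, and $\mathrm{An}(X)$ for $X$ together with its ancestors. The *family* $F_v$ consists of $v$, called its *head*, and the parents of $v$.

We assume that the distribution is faithful to $G$, so conditional independence coincides with d-separation. A path is *open* given $S$ if all its head-to-head nodes are in $\mathrm{An}(S)$ and none of its other nodes is in $S$. For a set $U=\mathrm{An}(U)$, the *moral graph* $M(U)$ joins two variables if both belong to $F_v$ for some $v\in U$.

**Lemma 1 ([6]).** *Let $X,Y,S$ be disjoint sets of variables. Then $S$ d-separates $X$ and $Y$ if and only if every path from $X$ to $Y$ in $M(\mathrm{An}(X\cup Y\cup S))$ meets $S$.*

### 2.2. Variable Groups

A *grouping* $W$ is a partition of $N$ into $k$ groups. We write $[X]$ for the set of groups that meet $X$. A *groupwise independence* is a statement $A\perp B\mid S$, where $A$ and $B$ are distinct groups and $S$ is a set of other groups, identified with its union. The *group oracle* answers such queries. We call $G$ *groupwise faithful* if its groupwise independencies are exactly the d-separations of some DAG on $W$.

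Two groups are *linked* if some family meets both. By Lemma 1, this happens exactly when they are dependent given all other groups.

Permuting the variables inside a group changes no answer of the oracle. We therefore define $\mathrm{dist}(\hat G,G)$ as the least size of the symmetric difference of the two arc sets, over all such permutations of $\hat G$. An arc with the wrong direction counts as an error.

### 2.3. Random Networks

Let $N=\{1,\dots,n\}$, so that a variable is identified with its *position*. Each arc $u\to v$ with $u<v$ is present independently with probability $p$, and we put $D=np$. The grouping is chosen independently of the arcs. A *random grouping* is a uniformly random partition into $k=n/s$ groups of size $s$. This is the model simulated in [10].

The learner knows $p$, the names of the groups, and their sizes. It does not know any positions.

We abbreviate "with probability tending to one" to *whp*. Logarithms are natural, and implicit constants may depend on the fixed parameters. We use the following Chernoff bounds [5] for a sum $X$ of independent indicators with mean $\mu$:

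- $P(X\ge y)\le(e\mu/y)^y$;
- a deviation by a fixed fraction of $\mu$ has probability $e^{-\Omega(\mu)}$;
- $|X-\mu|=O(\sqrt{\mu\log n}+\log n)$ with probability at least $1-n^{-5}$.

## 3. Groupwise Independencies

In this section the grouping is random and $s\ge2$ is fixed.

### 3.1. Groupwise Faithfulness

The next theorem gives the asymptotic value of the quantity estimated by simulation in [10]. Its proof is in the Appendix.

**Theorem 2.** *For every sequence $p=p(n)\in(0,1]$, the probability that $G$ is groupwise faithful is*
$$\exp\Big(-\frac{s-1}{2}\,n^3p^2\Big)+\exp\Big(-\frac{k}{s!}\Big(\frac{\log k}{s\,np^2}\Big)^{s}\Big)+o(1).$$
*If $n^{3/2}p\to\infty$, then whp either $G$ is not groupwise faithful or it has no groupwise independencies.*

A single obstruction accounts for the failures.

**Lemma 3.** *Let $A,B,Z$ be distinct groups, with $Z$ linked to both $A$ and $B$. Suppose that $Z$ has a partition into $Z_1$ and $Z_2$ such that no family meets both $A\cup Z_1$ and $B\cup Z_2$. Then $G$ is not groupwise faithful.*

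*Proof.* Let $S=W\setminus\{A,B,Z\}$. By Lemma 1, both $A\perp B\mid S$ and $A\perp B\mid S\cup\{Z\}$ hold. Suppose that a DAG $H$ on $W$ has exactly the groupwise independencies of $G$. In the moral graph of $H$, the node $Z$ is adjacent to $A$ and $B$, which are not adjacent to each other.

If $Z$ has no children in $H$, then $A$ and $B$ are both its parents and hence are adjacent in the moral graph. If $Z$ has a child, then $Z$ is an ancestor of $W\setminus\{Z\}$, and the path $A-Z-B$ shows that $S$ does not d-separate $A$ and $B$. Both cases are contradictory. ∎

### 3.2. Dense Networks

We now show that the oracle sees very little of a dense network. Let $p\ge n^{-1/2+\varepsilon}$ for a fixed $\varepsilon>0$, and put
$$\ell=\lceil n^{\varepsilon/2}/p\rceil=o(\sqrt n),\qquad m=2\ell+\lceil 3p^{-2}\log n\rceil=o(n).$$

**Lemma 4.** *Let $O$ be a set of at least $\ell/5$ variables, chosen independently of the arcs. Let $a,b\notin O$ be distinct, with $b>\max O$. With probability $1-\exp(-n^{\Omega(1)})$, there is a directed path $u_1\to\dots\to u_r\to b$ such that all $u_i$ are in $O$ and $u_1$ is adjacent to $a$.*

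*Proof.* Take $r=\lceil4/\varepsilon\rceil$ consecutive layers of $O$, each of size $\ell'=\lfloor |O|/r\rfloor$. Then $p\ell'=\Omega(n^{\varepsilon/2})$. Explore the layers in order, starting from the single node $a$. If $x\ge1$ nodes have been reached in one step, each node of the next layer is reached independently with probability at least $\min(px,1)/2$. With the stated probability, at least $\ell'\min(px,1)/4$ are reached. Thus at least $\ell'/4$ nodes of the last layer are reached, and with the stated probability one of them is a parent of $b$. ∎

The resulting path from $a$ to $b$ has no head-to-head nodes.

**Lemma 5.** *Whp the following statements hold.*

*(a) From every $u\le n-2\ell$ to every $v>n-\ell$ there is a directed path whose inner nodes exceed $n-2\ell$.*

*(b) Any two of the first $n-m$ variables have a common child in $(n-m,n-2\ell]$.*

*(c) In every groupwise independence $A\perp B\mid S$, the set $S$ contains one of the last $\ell$ variables.*

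*Proof.* Part (a) follows from Lemma 4 with $O=(n-2\ell,n-\ell]$. Part (b) fails for a given pair with probability at most $n^{-3}$.

For (c), let $O_1$ consist of the variables in the first half of $N$ whose groups meet the last $\ell$ positions. Let $O_2$ consist of the variables in the first $\ell$ positions whose groups meet the last third of $N$. Since the grouping is random and $\ell=o(\sqrt n)$, whp both sets have at least $\ell/4$ members, and no group lies within the first $\ell$ positions. By a union bound, the conclusion of Lemma 4 holds for the sets $O_1\setminus\{a\}$ and $O_2\setminus\{a\}$ and all eligible $a,b$. Similarly, whp any two variables in the first half have a common child in $(n/2,0.6n]$, and every variable up to $0.6n$ is an ancestor of every variable in the last third.

Suppose that $S$ avoids the last $\ell$ positions. Then it avoids $O_1$. If one of the two groups, say $B$, meets the second half, there is an open path from $A$ to $B$ through $O_1$.

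Otherwise $A$ and $B$ have a common child in $(n/2,0.6n]$. The path through this child is open unless $S$ avoids the last third. In that case $S$ avoids $O_2$, and there is an open path through $O_2$ to a variable of $B$ beyond position $\ell$. ∎

**Theorem 6.** *Let $p\ge n^{-1/2+\varepsilon}$, and let $G^*$ consist of the arcs of $G$ that point into the last $m=o(n)$ variables. Whp the following holds for all $A,B,S$: we have $A\perp B\mid S$ in $G$ if and only if $S$ contains one of the last $\ell$ variables and $A\perp B\mid S$ in $G^*$.*

*If also $p=o(1)$, then the output $\hat G$ of any learner, with any number of queries, satisfies $\mathrm{dist}(\hat G,G)\ge(1-o(1))|G|$ whp.*

*Proof.* By Lemma 5(c), it suffices to consider sets $S$ that contain one of the last $\ell$ variables. The set $U=\mathrm{An}(A\cup B\cup S)$ is then the same in $G$ and $G^*$. Indeed, by (a) it contains the first $n-2\ell$ variables in both graphs, and the last $m$ variables have the same descendants in both. By (b), the first $n-m$ variables form a clique in both versions of $M(U)$. All other edges come from families of the last $m$ variables, which agree. Lemma 1 gives the first claim.

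Consequently, $\hat G$ whp equals a graph computed from $G^*$, the grouping, and the learner's random choices. This graph is independent of $G\setminus G^*$. If it has more than $2n^2p$ arcs, its distance from $G$ exceeds $|G|$ whp. Otherwise, count its arcs whose end groups are also joined by an arc of $G\setminus G^*$. The expected count is at most $2s^2n^2p^2=o(n^2p)$. Whp $G^*$ also has $o(n^2p)$ arcs. Hence, under every permutation within groups, $\hat G$ and $G$ share $o(|G|)$ arcs. ∎

In this range, then, no learner does appreciably better than returning the empty graph.

## 4. Learning Variable DAGs

Our main result shows that below this density almost the whole network can be learned. The grouping need not be random.

**Theorem 7.** *Fix $s\ge1$, $\varepsilon\in(0,1/2)$, and $\delta\in(0,1)$. Let $W$ be any grouping with groups of size at most $s$. Suppose that $np\to\infty$ and $p\le n^{-1/2-\varepsilon}$. Then Algorithm 1 makes $O(k^3)$ queries to the group oracle, runs in polynomial time, and whp returns a directed graph $\hat G$ with*
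$$\mathrm{dist}(\hat G,G)\le\delta\,|G|.$$

The condition $np\to\infty$ is needed. If $np$ is bounded, a constant fraction of the arcs are isolated, and reversing an isolated arc changes no independence, even between individual variables.

Throughout this section, $\eta=\delta/50$ and $q=np^2$, so $p\le q\le n^{-2\varepsilon}$. A family $F$ is *large* if $|[F]|\ge\eta D$. The *profile* $\mathcal F(u)$ of a variable $u$ is the set of large families among $F_u$ and the families of those children of $u$ that lie outside its group. The algorithm represents a family $F$ by $[F]$, and a variable by its group and its profile.

---
**Algorithm 1** RecoverVariableDAG

**Input:** The groups and their sizes, the parameters $p,\varepsilon,\delta$, and the group oracle.
**Output:** A directed graph $\hat G$.

1. Test every pair of groups given all the others. Let $\Gamma$ be the graph of linked pairs.
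2. Find the large families as cliques of $\Gamma$ (Section 4.1).
3. Accept or reject each group, and find the profiles of the variables in accepted groups (Section 4.2). Call such a variable $u$ a *target* if $|\mathcal F(u)|\le(1-3\eta)D$.
4. Compute an estimate $t(F)$ of the position of the head of each large family (Section 4.3).
5. Match targets to large families, allowing $u$ to be matched to $F$ if $F\in\mathcal F(u)$. Among the matchings of maximum cardinality, choose one that minimizes the sum of $t(F)$ over the matched families.
6. Whenever $v$ is matched to $F$, add the arc $u\to v$ for every other recovered variable $u$ with $F\in\mathcal F(u)$. Leave the variables of rejected groups isolated, and return the resulting graph.
---

### 4.1. Finding the Families

We first show that families overlap very little.

**Lemma 8.** *There is a constant $c=c(s,\varepsilon)$ such that whp the following hold, with $h=c^2(1+Dn^{-\varepsilon})+1=o(D)$.*

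*(a) Any two groups belong together to at most $c$ of the sets $[F_v]$.*

*(b) If $v\ne w$, then $|[F_v]\cap[F_w]|\le c$.*

*(c) There are no $c$ groups whose $\binom c2$ pairs are linked by pairwise distinct families.*

*(d) For all variables $x$ and $v$, the families other than $F_v$ that contain $x$ meet at most $h$ groups of $[F_v]$ in total.*

*Proof.* For $v\notin A$, the events $A\in[F_v]$ are independent and have probability at most $sp$. Thus (a) fails for a given pair with probability at most $(s^2q)^{c-2s}$, and (b) with probability at most $(s^2q)^{c-2}$.

For a given pair of groups, the probabilities of being linked by $F_v$ sum over $v$ to at most $s^2q+2s^2p\le3s^2q$. Distinct families are independent, so (c) fails with probability at most $k^c(3s^2q)^{\binom c2}$. For large $c$, union bounds prove (a)–(c).

For (d), whp every family has at most $2D+\log^2n$ members. Condition on such a value of $F_v$. Count the variables $w\notin\{v,x\}$ such that $F_w$ contains $x$ and meets a group of $[F_v]$ other than the group of $x$. These events are independent over $w$. Each has probability at most $p$ if the group of $w$ is in $[F_v]$, and at most $sp^2|F_v|$ otherwise. The mean of the count is therefore $\mu=O(q(D+\log^2n))$.

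For $y=(c-1)(1+Dn^{-\varepsilon})$ we have $e\mu/y=O(n^{-\varepsilon})$. So, for large $c$, whp the count is at most $y$ for all $x$ and $v$. Now add the family $F_x$, apply (b) to each family counted, and add one for the group of $x$. ∎

Assume from now on that these statements hold and that $n$ is large. By (d), a group outside $[F_v]$ has at most $sh$ neighbors in $[F_v]$ in the graph $\Gamma$.

**Lemma 9.** *The map $F\mapsto[F]$ is a bijection from the large families to the maximal cliques of $\Gamma$ of size at least $\eta D$. These cliques can be listed in polynomial time.*

*Proof.* If $F$ is large, then $[F]$ is a clique, and it is maximal because $sh<\eta D$. The map is injective by Lemma 8(b).

Conversely, let $K$ be a clique of size at least $\eta D$. Choose a maximal $J\subseteq K$ such that no family meets three members of $J$. The pairs in $J$ are linked by distinct families, so $|J|<c$. By maximality, every member of $K\setminus J$ belongs to some $[F_v]$ together with two members of $J$. By Lemma 8(a), there are at most $c^3$ such sets. One of them contains at least $(\eta D-c)/c^3>sh$ members of $K$, and it must therefore contain all of $K$.

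To list the cliques, fix an integer $j>\max\{s(2c^2+1),1/\varepsilon\}$. For each set of $j$ groups, form its union with its common neighbors, and keep the result if it is a clique of size at least $\eta D$. Every clique kept is maximal.

It remains to see that every large $[F]$ is kept. If $D\le n^\varepsilon$, then $sh<j$, so every $j$-subset of $[F]$ produces $[F]$. Otherwise, a random $j$-subset of $[F]$ lies in the neighborhood of a given outside group with probability at most $(sh/(\eta D))^j=O(n^{-\varepsilon j})=o(1/k)$. So some $j$-subset produces $[F]$. ∎

### 4.2. Splitting the Groups

Fix a group $Z$, and consider the large families that meet it. Call two distinct such families $F,F'$ *unrelated* if there are distinct groups $A\in[F]\setminus\{Z\}$ and $B\in[F']\setminus\{Z\}$ with
$$A\perp B\mid W\setminus\{A,B,Z\}.\tag{1}$$
Otherwise call them *related*. Every family is also related to itself. The algorithm *accepts* $Z$ if this is an equivalence relation with exactly $|Z|$ classes, and it then takes the classes as profiles. There are $O(k^3)$ queries of the form (1).

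Let $N_Z=\mathrm{An}(N\setminus Z)$ and $M_Z=M(N_Z)$. By Lemma 1, statement (1) fails exactly when $M_Z$ has a path from $A$ to $B$ with all its inner nodes in $Z$.

Call $Z$ *good* if no two of its variables are adjacent in $M_Z$. This property depends only on the arcs whose tails are in $Z$. It fails with probability $O(q)$, because failure requires an arc inside $Z$ or a common child of two of its variables.

**Lemma 10.** *A group $Z$ is accepted if and only if it is good and all its variables have nonempty profiles. In that case the classes are exactly the profiles $\mathcal F(z)$, $z\in Z$.*

*Proof.* The profiles of the variables of $Z$ cover all large families that meet $Z$. We claim that two distinct members of one profile $\mathcal F(z)$ are related. One of them belongs to a child of $z$ outside $Z$, so $z$ and both heads are in $N_Z$. Hence all other members of both families are adjacent to $z$ in $M_Z$, which proves the claim.

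Suppose that $Z$ is accepted. The $|Z|$ profiles cover the $|Z|$ classes, and each profile lies within one class. So the profiles are the classes. If $z,z'\in Z$ were adjacent in $M_Z$, then paths of the form $a-z-z'-b$ would relate the members of $\mathcal F(z)$ to those of $\mathcal F(z')$. Thus $Z$ is good.

Conversely, let $Z$ be good, and take $F\in\mathcal F(z)$ and $F'\in\mathcal F(z')$ with $z\neq z'$. We have $F\ne F'$, since otherwise $z$ and $z'$ would have a common child outside $Z$. For $x\in Z\setminus\{z\}$, the family $F$ contributes no edge of $M_Z$ at $x$, since it would then also join $x$ to $z$.

By Lemma 8(b) and (d), we can therefore choose $A\in[F]\setminus[F']$ with no $M_Z$-neighbor in $Z\setminus\{z\}$, as at most $c+sh<\eta D$ choices are excluded. Likewise, we can choose $B\in[F']\setminus\{Z\}$ with no $M_Z$-neighbor in $A$ or in $Z\setminus\{z'\}$, as at most $1+2sh$ choices are excluded.

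Since $Z$ is good, a path from $A$ to $B$ through $Z$ would have exactly one inner node. That node would have to equal both $z$ and $z'$. Hence (1) holds, and $F,F'$ are unrelated. If all profiles are nonempty, it follows that $Z$ is accepted. ∎

Call a variable $u$ *typical* if it satisfies the following conditions.

- (T1) If $u\ge2\eta n$, then $F_u$ is large.
- (T2) If $u<2\eta n$, then $|\mathcal F(u)|>(1-3\eta)D$.
- (T3) If $u\ge4\eta n$, then $|\mathcal F(u)|\le(1-3\eta)D$.

Each condition fails with probability $e^{-\Omega(D)}$. For (T1), $|[F_u]|$ is a sum of independent indicators with mean at least $(2\eta-o(1))D$. For (T2), consider the variables $w\ge2\eta n$ outside the group of $u$. The events "$u\to w$ and $F_w$ is large" are independent and have probability $(1-o(1))p$. For (T3), $u$ has at most $(1-4\eta)D$ children in expectation.

Call a group *regular* if it is good and all its variables are typical. A regular group is accepted. Its variables from position $4\eta n$ on are targets, and all its targets have large families. The expected number of variables in irregular groups is
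$$O\big(nq+ne^{-\Omega(D)}\big).\tag{2}$$

### 4.3. Estimating the Positions

It remains to find the head of each family. A family whose head lies in a rejected group may be matched to a parent of that head. This frees the parent's own family, and the error can propagate along a long directed path. We prevent this by estimating positions accurately. The estimates are refined in rounds, each of which uses fresh groups.

Let $R=\lceil\log_2(1/\varepsilon)\rceil$, and assign each group independently and uniformly to one of the rounds $1,\dots,R$. Put
$$\Delta_0=n,\qquad\Delta_i=\sqrt{\Delta_{i-1}/p}\;\log n.$$
By induction, $D^{2^{-i}}\le p\Delta_i\le D^{2^{-i}}\log^2n$.

Start with $t_0(F)=n$ for every large family. In round $i$, compute for each target $u$ of that round
$$y_u=2\Delta_{i-1}+\min_{F\in\mathcal F(u)}t_{i-1}(F),$$
$$\tau(u)=n-\big|\{F:t_{i-1}(F)>y_u\}\big|-\frac1p\big|\{F\in\mathcal F(u):t_{i-1}(F)\le y_u\}\big|.$$
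Thus the families that are clearly later than $u$ are counted exactly, and only the number of nearby ones is estimated. Let $t_i(F)$ be the maximum of $4\eta n$ and the values $\tau(u)$ over the targets $u$ of round $i$ with $F\in\mathcal F(u)$. The algorithm uses $t=t_R$.

We write $\bar v=\max(v,4\eta n)$.

**Lemma 11.** *If $D\ge n^{1/10}$, then whp $|t_i(F_v)-\bar v|\le\Delta_i$ for all $i\le R$ and all large families $F_v$.*

*Proof.* Whp all variables are typical. On this event the accepted groups are exactly the good ones, and the computation agrees with the following idealized one:

- All $n$ families are used, whether large or not.
- The profile of $u$ consists of $F_u$ and the families of all its children outside its group.
- The targets are the variables $u\ge2\eta n$ in good groups whose profiles have size at most $(1-3\eta)D$.

The extra families have heads below $2\eta n$. They lie in no target's profile, and their estimates never exceed any $y_u$, so they have no effect.

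We analyze the idealized computation, without conditioning on typicality. In it, $t_{i-1}$ depends only on the assignment to rounds and on the arcs whose tails belong to earlier rounds.

The claim is trivial for $i=0$. Assume it for $i-1$ and all families. Write $\Delta=\Delta_{i-1}$, and let $u$ be a target of round $i$. Its profile contains $F_u$ and no family with an earlier head, so $\bar u+\Delta\le y_u\le\bar u+3\Delta$. In particular, $t_{i-1}(F_v)>y_u$ implies $v>u$. With $Q=\{v>u:t_{i-1}(F_v)\le y_u\}$, we obtain
$$|Q|\le\bar u-u+4\Delta,\qquad\tau(u)=u+|Q|-\frac{|\mathrm{Ch}(u)\cap Q|+O(1)}{p}.$$

Given $t_{i-1}$, the set $Q$ takes at most $n+1$ values as the threshold $y_u$ varies, and the arcs out of $u$ are independent of $t_{i-1}$. A Chernoff bound and a union bound over $u$ and these sets show that whp
$$|\tau(u)-u|=O\Big(\sqrt{|Q|\log n/p}+\log n/p\Big)\le\bar u-u+\Delta_i/2.$$
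The last step uses $O(\sqrt{(\bar u-u)\log n/p})\le\bar u-u+O(\log n/p)$ and the fact that the remaining terms are $o(\Delta_i)$. Hence $\tau(u)\le\bar u+\Delta_i/2$, which gives the upper bound on $t_i$.

The lower bound is immediate if $v\le4\eta n+\Delta_i$. Otherwise, the interval $(v-\Delta_i/2,v)$ meets $\Omega(\Delta_i)$ groups other than that of $v$. Choose one variable of the interval from each. With probability at least $p/(2R)$, such a group is good, it belongs to round $i$, and its chosen variable $u$ is a parent of $v$. These events are independent across groups, and $p\Delta_i\ge n^{\Omega(1)}$. So whp one of them occurs for every $v$. By (T3), the corresponding $u$ is a target. Since $\bar u=u$, we get $t_i(F_v)\ge\tau(u)\ge v-\Delta_i$. ∎

### 4.4. Directing the Arcs

We can now prove the main theorem.

*Proof of Theorem 7.* Step 5 is a minimum-cost bipartite matching problem, so the bounds on time and queries follow from the preceding subsections.

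Let $E$ be the set of unmatched variables beyond position $4\eta n$, including those that are not targets. One feasible matching assigns each target in a regular group to its own family. The chosen matching has maximum cardinality, so it leaves at most as many targets unmatched as this one does. Moreover, every non-target beyond $4\eta n$ lies in an irregular group. Thus $|E|$ is at most the number of variables in irregular groups, whose expectation is bounded in (2).

If $u$ is matched to $F_v$ with $v\ne u$, then $u\to v$ is an arc of $G$. Every variable has at most one such arc entering it and at most one leaving it. Since $G$ is acyclic, these arcs form disjoint directed paths, which we call *error paths*.

Let $u_0\to\dots\to u_r$ be a maximal error path. Its last variable is unmatched, because its own family is taken and the path does not continue. So at most $|E|$ error paths reach beyond $4\eta n$.

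We next bound the span of the part of an error path beyond $4\eta n$ by a number $\Lambda$. If $D<n^{1/10}$, take $\Lambda=n$. If $D\ge n^{1/10}$, then whp all variables are typical, so $F_{u_0}$ is large. By maximality of the path, $F_{u_0}$ is unmatched. Rematching $u_0,\dots,u_{r-1}$ to their own families preserves the cardinality and changes the cost by $t(F_{u_0})-t(F_{u_r})$. This change is nonnegative, so Lemma 11 gives $\bar u_r-\bar u_0\le2\Delta_R$. In this case take $\Lambda=2\Delta_R$.

Let $L=\lceil10p\Lambda\rceil$, which tends to infinity. The expected number of directed paths in $G$ with $L$ arcs and span at most $\Lambda$ is at most
$$n\,\frac{(p\Lambda)^L}{L!}\le n\,(e/10)^L=o(n).$$
A variable beyond $4\eta n$ on an error path either starts such a path or is among the last $L$ nodes of its error path. There are at most $L|E|$ variables of the second kind. By (2) and Markov's inequality, this number is $o(n)$ whp, because
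$$L\big(nq+ne^{-\Omega(D)}\big)=\begin{cases}O\big(D^3+nDe^{-\Omega(D)}\big)&\text{if }D<n^{1/10},\\ O\big(n^{1-3\varepsilon/2}\log^2n\big)&\text{if }D\ge n^{1/10}.\end{cases}$$
Therefore the set $X$ of variables not matched to their own families has size at most $5\eta n$ whp.

Identify each recovered profile with its variable. Every arc of $G$ that joins different groups and avoids $X$ is returned. Every returned arc into a variable outside $X$ is correct. A matched variable in $X$ is matched to some $F_v$ with $v\in X$, and it receives at most $|F_v|$ arcs. The expected number of arcs inside groups is $O(D)$. Hence whp
$$\mathrm{dist}(\hat G,G)\le2\sum_{v\in X}(\deg v+1)+o(nD).$$
By a Chernoff bound, the degrees exceeding $2D$ have expected sum $o(nD)$. So the distance is at most $21\eta nD$ whp. Since $|G|=(1/2+o(1))nD$ whp and $\eta=\delta/50$, the theorem follows. ∎

Projecting $\hat G$ to the groups removes the ambiguity in naming. Thus the algorithm also finds, up to a fraction $\delta+o(1)$ of errors, the ordered pairs of groups $(A,B)$ such that a variable in $A$ is a direct cause of a variable in $B$.

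## 5. Discussion

In random networks, groupwise faithfulness and informative groupwise tests occur at different densities. The assumption holds when the network is nearly empty or when there are no independencies to express. Between these extremes lies a wide range in which no group DAG expresses the independencies exactly, yet they reveal almost the whole variable DAG. Since the oracle is unaffected by invertible transformations of individual groups, Theorem 7 also applies when the variables are latent and each group is observed through an unknown invertible mixture.

These are typical-case results, and they do not contradict worst-case non-identifiability. They assume exact answers to queries with large conditioning sets, a known $p$, and bounded group sizes. The Erdős–Rényi model also places few arcs inside groups. We leave open finite-sample guarantees, groups with dense internal structure, and the behavior within the window $p=n^{-1/2+o(1)}$.

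## Appendix. Proof of Theorem 2

We treat three ranges of $p$, using four lemmas. Throughout, $\varepsilon=1/(10s)$. A *split pair* consists of two arcs, in any directions, that join distinct variables $z,z'$ of a group $Z$ to groups $A$ and $B$ respectively, where $A,B,Z$ are distinct.

**Lemma 12.** *If $n^3p^2=O(1)$, then $G$ is groupwise faithful with probability $\exp(-(s-1)n^3p^2/2)+o(1)$.*

*Proof.* Project the arcs to an undirected multigraph on the groups. The expected number of loops, double edges, and connected subgraphs with three edges is $O(np+n^2p^2+n^4p^3)=o(1)$, so assume that there are none.

If there is a split pair, Lemma 3 applies with $Z_1=\{z\}$. If there is none, each group has at most one non-isolated variable, and the projection of $G$ is a DAG with the same groupwise independencies.

The expected number of split pairs is $k\binom s2(n-s)(n-2s)p^2=(s-1)n^3p^2/2+o(1)$. The expected number of pairs of them that share an arc is $O(n^4p^3)=o(1)$. The Harris and Janson inequalities [5] give the claim. ∎

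**Lemma 13.** *If $n^3p^2\to\infty$ and $p\le n^{-1/2+\varepsilon}$, then whp $G$ is not groupwise faithful.*

*Proof.* Let $\omega=\min(n,\lfloor p^{-2}/\log n\rfloor)$, and let $k'$ be the number of groups contained in the last $\omega$ positions. If $\omega=n$, then $k'=k$. Otherwise $p\ge n^{-1/2-o(1)}$, and whp $k'=(1+o(1))k(\omega/n)^s\ge n^{4/5-o(1)}$. In both cases $k'^3p^2\to\infty$.

Given the grouping, the number of split pairs among these groups has mean $\mu=\Theta(k'^3p^2)$ and variance $O(\mu+k'^4p^3)=o(\mu^2)$. Given one split pair, the probability that some family meets both $A\cup\{z\}$ and $B\cup(Z\setminus\{z\})$ is $O(p+\omega p^2)=o(1)$. By the inequalities of Chebyshev and Markov, whp some split pair has no such family. Lemma 3 applies to it. ∎

The remaining range is governed by the group closest to the end of the order. Define
$$\rho=\min_{A\in W}\sum_{a\in A}(n-a),\qquad\theta=\frac{s\,p^2\rho}{\log k}.$$
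Fix $x>0$ and put $y=xnk^{-1/s}$. There are $(1+o(1))y^s/(s!)^2$ sets of $s$ positions whose distances from $n$ sum to at most $y$. Each is a group with probability $k/\binom ns$. The same count for tuples of disjoint sets shows that the $r$th factorial moment of the number of such groups tends to $(x^s/s!)^r$. This number is therefore asymptotically Poisson, and
$$P(\rho>xnk^{-1/s})\to\exp(-x^s/s!).\tag{3}$$

**Lemma 14.** *Let $p\ge n^{-1/2+\varepsilon}$ and fix $\gamma>0$. Whp, if $\theta\ge1+\gamma$, then $G$ has no groupwise independencies.*

*Proof.* Take $\ell$ and $m$ from Section 3.2, and call the last $m$ variables *late*. By Lemma 5(a) and (c), it suffices that every two groups have a common child at a position at most $n-2\ell$. Lemma 5(b) gives this unless one of the groups is entirely late.

By passing to subsequences, assume that $p^2nk^{-1/s}/\log k$ has a limit in $[0,\infty]$. If the limit is $0$, then whp $\theta<1$, by (3). If it is $\infty$, then $m=o(nk^{-1/s})$, and whp no group is entirely late.

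Otherwise $m=\Theta(nk^{-1/s})$ and $p=o(1)$. By Markov's inequality, whp there are at most $k^{1-j/s}\log k$ groups with exactly $j$ late variables, for each $j$. Fix such a grouping with $\theta\ge1+\gamma$, and note that $\ell=o(\rho)$.

Let $A$ be entirely late, and let $B$ have $j<s$ late variables. A late variable $w\notin A\cup B$ is a common child with probability at least $(1-o(1))(s-j)p^2|\{a\in A:a<w\}|$, independently over $w$. So the required common child is missing with probability at most
$$\exp\big(-(1-o(1))(s-j)p^2\rho\big)\le k^{-(1+\gamma/2)(1-j/s)}.$$
The sum of these bounds over all such pairs is $o(1)$.

Finally, there are at most $\log^2k$ pairs of entirely late groups. Every group has a variable at a position at most $n-\rho/s$. So each such pair lacks the required child with probability at most $\exp(-(1-o(1))p^2\rho/s)=k^{-\Omega(1)}$. ∎

**Lemma 15.** *Let $p\ge n^{-1/2+\varepsilon}$ and fix $\gamma>0$. Whp, if $\theta\le1-\gamma$, then $G$ is not groupwise faithful.*

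*Proof.* By (3), we may assume that $\rho=n^{1-1/s+o(1)}$. Then $\theta\le1$ implies $p^{-2}\ge k^{1-1/s-o(1)}$. Put $\omega=\lfloor\min(p^{-2},\rho/s)\rfloor$. We have $\omega=o(n)$, $p\omega\ge n^{\Omega(1)}$, and $p^2\omega\le1$.

Call a group a *candidate* if it has one variable $z$ in $(n-\omega,n-\omega/2]$ and all its other variables in the first half of $N$. Whp there are $\Omega(\omega)$ candidates. Indeed, exposing the groups one at a time shows that this fails with probability $e^{-\Omega(\omega)}$ for each fixed value of $\omega$ in the above range, and we take a union bound. Whp there are also $\Omega(k)$ groups contained in the first half. Fix such a grouping.

Let $A$ attain $\rho$. It lies in the last quarter of $N$, and its first variable is at most $n-\omega$. Expose the arcs out of $A$, and let $T=A\cup\mathrm{Ch}(A)$. Whp $|T|\le(1+o(1))p\rho$, and $A$ has at least $p\omega/4$ children in the last $\omega/2$ positions. A variable in the first half has no child in $T$ with probability
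$$(1-p)^{|T|}\ge k^{-\theta/s-o(1)}.$$
Since $\theta\le1-\gamma$, whp some group $B$ contained in the first half has no child in $T$.

Choose such a $B$ and expose its remaining outgoing arcs. Whp it has $O(p\omega)$ children in the last $\omega$ positions and $\Omega(pn)$ children in $(n/2,3n/4]$. Discard the $o(\omega)$ candidates with $z\in\mathrm{Ch}(B)$. For each remaining candidate $Z$, consider two conditions.

1. The variable $z$ has a child in $\mathrm{Ch}(A)$, no child in $\mathrm{Ch}(B)$, and at most $2p\omega$ children.
2. The set $Z\setminus\{z\}$ has no child in $T\cup\{z\}\cup\mathrm{Ch}(z)$, and has a child in $\mathrm{Ch}(B)\cap(n/2,3n/4]$.

The first two requirements in condition 1 concern disjoint sets of arcs and have probabilities $\Omega(p^2\omega)$ and $\Omega(1)$. The third fails with probability $\exp(-n^{\Omega(1)})$. Given the arcs out of $z$ and condition 1, condition 2 has probability at least $k^{-\theta(s-1)/s-o(1)}$, since $p^2\omega\le1$ and $np^2\to\infty$.

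Both conditions concern only unexposed arcs with tails in $Z$, so the candidates succeed independently. The expected number of successes is at least
$$(p\omega)^2\,k^{-\theta(s-1)/s-o(1)}.$$
If $\rho/s\le p^{-2}$, then $\theta=o(1)$ and this is $n^{\Omega(1)}$. Otherwise $(p\omega)^2=(1-o(1))p^{-2}$, and it is at least $k^{\gamma(s-1)/s-o(1)}$. So whp some candidate $Z$ succeeds.

This group is linked to both $A$ and $B$. All of $B\cup(Z\setminus\{z\})$ precedes $A\cup\{z\}$, and it has no child in $A\cup\{z\}$ or in $\mathrm{Ch}(A\cup\{z\})$. Thus no family meets both sets, and Lemma 3 applies. ∎

*Proof of Theorem 2.* By passing to subsequences, we may assume that $p$ stays in one of the three ranges above. In the ranges of Lemmas 12 and 13, the second exponential in the theorem tends to zero, and those lemmas give the claims.

Let $p\ge n^{-1/2+\varepsilon}$, so that the first exponential tends to zero. A network without groupwise independencies is groupwise faithful to a complete DAG. The limit law in (3) is continuous, so the convergence is uniform in $x$, and $\limsup_n P(|\theta-1|<\gamma)$ tends to zero with $\gamma$. By Lemmas 14 and 15, the following three events therefore differ by events of probability $o(1)$: groupwise faithfulness, the absence of groupwise independencies, and $\theta>1$. Applying (3) with $x=k^{1/s}\log k/(snp^2)$ gives
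$$P(\theta>1)=\exp\Big(-\frac{k}{s!}\Big(\frac{\log k}{s\,np^2}\Big)^s\Big)+o(1).\qquad∎$$
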